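# Stabilizing Corrected Auto-Differentiation in Neural-ODE Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a corrected gradient stay correct once it is used for training? For Leapfrog ODE-nets, Xu, Chen and Li showed that averaging the auto-differentiation gradient over three layers gives the neural-ODE gradient to second order. We prove that training with this gradient can nevertheless be exponentially unstable. On a strongly convex scalar problem with constant initial weights, a network of depth $L$ loses all accuracy at training time $(2/\sinh 1+o(1))\log L$. No shift-invariant local average avoids failure at logarithmic time. We then construct a staggered six-point correction of rank $L/2$. For general nonlinear problems, it follows neural-ODE training to second order, uniformly in training time, whenever that training converges to a nondegenerate minimizer.

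## 1. Introduction

If every gradient evaluation on smooth weights is accurate, is the training accurate as well? The question matters for networks that discretize a neural ODE [2], because differentiating the discretization and discretizing the derivative need not give the same update.

For the Leapfrog scheme, Xu, Chen and Li [1] showed that auto-differentiation returns a gradient that oscillates from layer to layer. They proposed a post-processing matrix $\mathsf T$ with interior stencil $[\frac14,\frac12,\frac14]$. When the weights sample a $C^2$ function, they proved that it recovers the continuous gradient up to $\mathcal O(h^2)$, where $h=1/L$.

That theorem concerns a single evaluation. In training, each error becomes part of the weights at which the next gradient is evaluated. This raises three questions:

- *For how long does corrected training follow the neural ODE?*
- *Would a better averaging stencil last longer?*
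- *Is there a post-processing that lasts for all time?*

All three answers come from the Hessian. The oscillating part of the adjoint multiplies a perturbation of the weights by $(-1)^l$. This turns a smooth perturbation into one of period two, which $\mathsf T$ removes. It turns a perturbation of period four into another of period four, which $\mathsf T$ only halves. Such perturbations can grow exponentially.

The inconsistency of multistep adjoints is classical [3, 5, 6]. Hager [4] proved convergence of Runge–Kutta discretizations of coercive control problems, and showed that it can fail without positive weights. Sander, Ablin and Peyré [7] and Marion et al. [8] proved that Euler networks converge to neural ODEs uniformly in training time, in regimes where the loss tends to zero. Recent work on gradient repair [9] certifies one optimizer step at a time. We know of no earlier stability analysis of training with post-processed Leapfrog gradients. Our positive result allows a nonzero limiting loss, which is where the difficulty lies.

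The remedy has several relatives. Discarding half of the frequencies goes back to Phillips [10] and to Glowinski's two-grid method [11], and our interpolation is Chaikin's rule [12]. The cancellation we use resembles alias cancellation in filter banks [13].

Section 2 sets up the problem. Section 3 gives a general necessary condition for stability, the sharp lifetime of $\mathsf T$ on an example, and a barrier for other stencils. Section 4 constructs the stable correction. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Neural ODEs and Leapfrog ODE-nets

We stack a finite training set into one input $x\in\mathbb R^d$ and one label $y$. For weights $\theta:[0,1]\to\mathbb R^n$, the neural ODE and its loss are
$$z'=f(z,\theta),\quad z(0)=x,\qquad \mathcal E(\theta)=\Phi(z(1))+\frac\lambda2\int_0^1|\theta|^2,$$
where $\Phi(z)=\frac12|g(z)-y|^2$ and $\lambda\ge0$. The setting of [1] is $\lambda=0$.

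**Assumption 2.1.** The functions $f$ and $g$ are smooth, and $|f(z,\theta)|\le C(1+|\theta|^2)(1+|z|)$.

The gradient of $\mathcal E$ is $\mathcal G(\theta)=f_\theta^\top p+\lambda\theta$. The adjoint $p$ and a *parasitic adjoint* $q$ are defined by
$$p'=-f_z^\top p,\qquad q'=f_z^\top q,\qquad p(1)=q(1)=\nabla\Phi(z(1)).$$

Throughout, $L=2N\ge12$ is even, $h=1/L$ and $t_l=lh$. The Leapfrog network with weights $\Theta=(\theta_0,\dots,\theta_{L-1})$ is
$$z_0=x,\qquad z_1=z_0+hf(z_0,\theta_0),\qquad z_{l+1}=z_{l-1}+2hf(z_l,\theta_l).$$
Its loss is $E(\Theta)=\Phi(z_L)+\frac{\lambda h}2\sum_l'|\theta_l|^2$, where $\sum'$ gives weight $\frac12$ to the term $l=0$.

By [1, Proposition 2.2], auto-differentiation computes
$$G_l(\Theta)=f_\theta(z_l,\theta_l)^\top p_l+\lambda\theta_l,$$
where
$$p_L=0,\qquad p_{L-1}=2\nabla\Phi(z_L),\qquad p_{l-1}=p_{l+1}+2hf_z(z_l,\theta_l)^\top p_l. \tag{2.1}$$
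More precisely, $G_l=L\,\partial_{\theta_l}E$ for $l\ge1$, and $G_0=2L\,\partial_{\theta_0}E$. We have doubled the entry $l=0$ of [1] so that one recursion covers all layers.

**Lemma 2.2.** (a) On sets bounded in the maximum norm, the maps $\mathcal G$, $G$ and $\Theta\mapsto(z_l)$ have first and second derivatives bounded independently of $L$.

(b) If $\theta_l=\theta(t_l)$, then, uniformly for $\theta$ in bounded subsets of $C^2$,
$$z_l=z(t_l)+\mathcal O(h^2),\qquad p_l=p(t_l)-(-1)^lq(t_l)+\mathcal O(h^2).$$

*Proof.* Part (a) follows from Gronwall's inequality applied to the state and adjoint equations and their first two variations. The estimate for $z_l$ is the usual second-order convergence of Leapfrog.

The sequence $p(t_l)-(-1)^lq(t_l)$ vanishes at $l=L$. At $l=L-1$ it equals $2p(1)+\mathcal O(h^2)$, because $p'(1)+q'(1)=0$. Since $p,q\in C^3$, it satisfies the recursion (2.1) with defect $\mathcal O(h^3)$. Gronwall's inequality gives (b). ∎

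### 2.2. Training with corrected gradients

Let $s$ denote training time, and let $M_L$ be an $L\times L$ matrix acting on the layer index. We compare
$$\partial_s\theta=-\mathcal G(\theta),\quad\theta(\cdot,0)=\theta^0,
\qquad\text{and}\qquad
\frac{d\Theta}{ds}=-M_LG(\Theta),\quad\theta_l(0)=\theta^0(t_l).$$
The training error is
$$e_L(s)=\max_l|\theta_l(s)-\theta(t_l,s)|.$$

**Definition 2.3.** A *correction* is a family of real matrices $M_L$ with $\sup_L\|M_L\|_\infty<\infty$. Apart from a bounded number at either end, its rows must be those of a fixed banded matrix $M$ on $\mathbb Z$. This matrix satisfies $M_{i+2,j+2}=M_{ij}$, preserves constants and annihilates $(-1)^l$. The correction is *shift-invariant* if $M_{i+1,j+1}=M_{ij}$.

The symbol of a correction is the $2\times2$ matrix
$$\widehat M(\xi)_{ab}=\sum_jM_{a,b+2j}\,e^{\mathrm ij\xi},\qquad a,b\in\{0,1\}.$$
All four entries of $\widehat M(0)$ equal $\frac12$.

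In our normalization, with $G_L:=0$, the correction of [1] is
$$(\mathsf TG)_l=\tfrac14(G_{l-1}+2G_l+G_{l+1})\quad(l\ge1),\qquad
(\mathsf TG)_0=\tfrac12G_0+\tfrac34G_1-\tfrac14G_3 .$$
Its first row is an extrapolation of the next two:
$$(\mathsf TG)_0=2(\mathsf TG)_1-(\mathsf TG)_2. \tag{2.2}$$

**Definition 2.4.** A continuous $\theta^*$ is a *nondegenerate minimizer* if $\mathcal G(\theta^*)=0$ and the Hessian $\mathcal H=D\mathcal G(\theta^*)$ satisfies $\langle v,\mathcal Hv\rangle\ge\kappa\|v\|_{L^2}^2$ for some $\kappa>0$.

A correction is *stable at* $\theta^*$ if $\sup_{s\ge0}e_L(s)\le Ch^2$ for all large $L$, uniformly for $\theta^0$ in some $C^2$-ball around $\theta^*$.

### 2.3. Oscillations in the Hessian

Along the trajectory of a nondegenerate minimizer, set
$$P(t)=\partial_\theta^2(p\cdot f)+\lambda I,\qquad Q(t)=\partial_\theta^2(q\cdot f).$$
Lemma A.1 shows that $P\ge\kappa I$ and that $\theta^*$ is smooth. Write $\Theta^*=(\theta^*(t_l))_l$.

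**Lemma 2.5.** We have $DG(\Theta^*)=W+K$, where $W$ is block diagonal with
$$W_l=P(t_l)-(-1)^lQ(t_l)+\mathcal O(h^2),$$
and
$$|Kv|_\infty\le C\max_J\Big|h\sum_{l\in J}a_lv_l\Big|. \tag{2.3}$$
Here $J$ ranges over progressions $\{l_1,l_1+2,\dots,l_2\}$. On each parity class, $a_l$ samples a fixed smooth matrix function up to $\mathcal O(h^2)$.

*Proof.* Let $W_l$ be the derivative of $G_l$ in $\theta_l$ with $z_l,p_l$ held fixed. Its expansion follows from Lemma 2.2.

The remainder $Kv$ is bounded by the variations $\delta z_l,\delta p_l$. These satisfy Leapfrog recursions in which $v_l$ enters through $a_l=(f_\theta,\ \partial_\theta(f_z^\top p_l))$. Summing the recursions over a parity class and applying Gronwall's inequality gives (2.3). ∎

Thus even layers have local curvature $P-Q$ and odd layers have $P+Q$. Convexity of $\mathcal E$ constrains only their mean.

## 3. Instability of corrected auto-differentiation

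### 3.1. The three-point correction

We start with a condition that applies to every problem and every correction.

**Theorem 3.1.** If a correction is stable at a nondegenerate minimizer, then for all $\xi$ and $t$ the eigenvalues of
$$(\widehat M(\xi)\otimes I_n)\,\operatorname{diag}\big(P(t)-Q(t),\,P(t)+Q(t)\big) \tag{3.1}$$
have nonnegative real part. In particular, $\mathsf T$ can be stable only if $-P\le Q\le P$ on $[0,1]$.

The proof is in Appendix A. The last assertion follows from $\widehat{\mathsf T}(\pi)=\frac12I$, where $\xi=\pi$ corresponds to period four.

For $d=1$ and $\lambda=0$, we have $Q=P\exp(-2\int_t^1f_z)$. Hence $\mathsf T$ is unstable at every nondegenerate minimizer whose flow contracts over some interval $[t,1]$.

To find the time of failure, we consider problems with $n=1$, $\lambda=0$, $x=0$, $y=-1$, linear $g$, and
$$f(z,\theta)=Az+\tfrac12\theta^2\mathbf e_1 .$$
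With $k(\tau)=g(e^{\tau A}\mathbf e_1)$, the loss is
$$\mathcal E=\tfrac12r^2,\qquad r=1+\tfrac12\int_0^1k(1-t)\,\theta(t)^2\,dt. \tag{3.2}$$
If $k>0$ on $[0,1]$, then $\mathcal E$ is strongly convex on $L^2$. Its minimum is $\frac12$, attained at $\theta^*=0$, where $P(t)=k(1-t)$ and $Q(t)=k(t-1)$. Continuous training converges to this minimizer exponentially fast:
$$\theta(t,s)=\theta^0(t)e^{-u(s)P(t)},\qquad u'=r\ge1,\quad u(0)=0. \tag{3.3}$$

For the network, $G=r_LW\Theta$, where $W=\operatorname{diag}(w_l)$ is the matrix of Lemma 2.5 and
$$r_L=g(z_L)+1=1+\frac h2{\sum_l}'w_l\theta_l^2 .$$
Corrected training is therefore a time change of a linear flow:
$$\Theta(s)=X(u_L(s)),\qquad X(u)=e^{-uM_LW}\Theta(0),\qquad u_L'=r_L,\quad u_L(0)=0. \tag{3.4}$$

**Theorem 3.2.** Take $f(z,\theta)=-z+\frac12\theta^2$, $g(z)=z$, $\theta^0\equiv1$ and $M_L=\mathsf T$. Let $\gamma=\sinh1$.

(a) Fix $0<c<5/(2\gamma)$. At time $s=c\log L$, as $L\to\infty$,
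$$e_L(s)=L^{-2+\gamma c+o(1)}\qquad\text{and}\qquad E(\Theta(s))\to\tfrac12 .$$

(b) For every large $L$, the weights converge as $s\to\infty$. Their limit has maximum norm $L^{1/2+o(1)}$ and loss $E=0$, although $\min\mathcal E=\frac12$.

The weights lose all accuracy at $c=2/\gamma$, while the loss still looks converged. No perturbation of the initial weights is needed. The boundary row (2.2) produces a period-four component of size $h^2$, which grows like $e^{\gamma s}$. Appendix B proves that its coefficient is nonzero.

Until $e_L$ reaches $1$, the weights lie in $[-2,2]$. The loss of accuracy therefore persists if $f$ is modified outside that interval to have globally bounded derivatives, as assumed in [1].

### 3.2. A barrier for other corrections

A single problem defeats every shift-invariant stencil. Let $d=4$ and
$$f(z,\theta)=(\tfrac12\theta^2,\,z_1,\,z_2,\,z_3),\qquad g(z)=9z_1-4z_2-32z_3+96z_4. \tag{3.5}$$
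This is of the form (3.2), with $k(\tau)=9-4\tau-16\tau^2(1-\tau)\ge2$ on $[0,1]$.

**Theorem 3.3.** Consider any correction with $\det\widehat M\not\equiv0$. This includes every shift-invariant correction, whatever its bandwidth and boundary rows. It is not stable at the minimizer of (3.5).

Moreover, fix $m\ge2$, $\bar\theta\in C^m$ and $\varepsilon>0$. Let $\theta^0=\bar\theta+\varepsilon\mathcal B_m\in C^m$, where $\mathcal B_m$ is $m$-fold integrated Brownian motion. Then almost surely, for all large $L$,
$$\sup_{s\le C\log L}e_L(s)\ge\frac{\delta_0}{1+\|\theta^0\|_\infty}.$$

The constant $C$ depends only on $m$ and $M$, and $\delta_0>0$ is absolute. The same function $\theta^0$ is used at every depth. The proof is in Appendix C.

A correction that is stable on all problems must therefore have a singular symbol at every frequency. It can keep only one degree of freedom for each pair of layers.

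## 4. A staggered correction for Leapfrog ODE-nets

Theorem 3.3 suggests passing through a coarse grid. We use the nodes $\bar t_j=(2j+\frac12)h$, $0\le j<N$, each midway between an even and an odd layer.

Define the interpolation $R$ from coarse nodes to layers by
$$(Rv)_{2j}=\tfrac14(v_{j-1}+3v_j),\qquad (Rv)_{2j+1}=\tfrac14(3v_j+v_{j+1}),$$
with $v_{-1}=2v_0-v_1$ and $v_N=2v_{N-1}-v_{N-2}$. Define the restriction $S$ by
$$\begin{aligned}
(SG)_j&=\tfrac18(G_{2j-1}+3G_{2j}+3G_{2j+1}+G_{2j+2}),\qquad1\le j\le N-2,\\
(SG)_0&=\tfrac1{24}(8G_0+15G_1+5G_2-3G_3-G_4),\\
(SG)_{N-1}&=\tfrac1{24}(8G_{L-1}+15G_{L-2}+5G_{L-3}-3G_{L-4}-G_{L-5}).
\end{aligned}$$

The *staggered correction* is $M_L=RS$. At an interior even layer it reads
$$(RSG)_l=\tfrac1{32}(G_{l-3}+3G_{l-2}+6G_{l-1}+10G_l+9G_{l+1}+3G_{l+2}),$$
and at an odd layer the stencil is reflected. Like $\mathsf T$, it uses only the output of auto-differentiation and costs $\mathcal O(nL)$ operations.

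**Theorem 4.1.** Let $\theta^0\in C^2$, and suppose that neural-ODE training converges in the maximum norm to a nondegenerate minimizer $\theta^*$. Then, for all large $L$, training with $RS$ exists for all time and
$$\sup_{s\ge0}\max_l\Big(|\theta_l(s)-\theta(t_l,s)|+|z_l(s)-z(t_l,s)|\Big)=\mathcal O(h^2).$$
Moreover, $RS$ is stable at every nondegenerate minimizer.

The implied constant depends on the problem and on $\theta^0$. There is no restriction on $Q$ or on the limiting loss. The reason is that even and odd layers act on the coarse grid through exactly the same matrix.

**Lemma 4.2.** Let $\Pi_e$ and $\Pi_o$ be the projections onto even and odd layers. Then
$$S\Pi_eR=S\Pi_oR=\tfrac12B .$$
The matrix $B$ has interior rows $\frac1{16}(3,10,3)$, first row $\frac1{16}(15,2,-1,0,\dots)$, and the reflected last row. Its symmetric part is at least $\frac7{32}I$. The rules $R$, $2S\Pi_e$ and $2S\Pi_o$ are exact on affine functions.

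*Proof.* In an interior row, the even and odd contributions are
$$\tfrac1{32}\big[3(v_{j-1}+3v_j)+(v_j+3v_{j+1})\big],\qquad
\tfrac1{32}\big[(3v_{j-1}+v_j)+3(3v_j+v_{j+1})\big].$$
Both equal $\frac1{32}(3v_{j-1}+10v_j+3v_{j+1})$. In the first row they are
$$\tfrac1{96}\big[8(5v_0-v_1)+5(v_0+3v_1)-(v_1+3v_2)\big],\qquad
\tfrac1{96}\big[15(3v_0+v_1)-3(3v_1+v_2)\big].$$
Both equal $\frac1{32}(15v_0+2v_1-v_2)$. The last row follows by reflection.

The symmetric part of $B$ is diagonally dominant with margin at least $(10-3-3-\frac12)/16=\frac7{32}$. Exactness is checked on the functions $1$ and $t$. ∎

This identity removes $Q$ from the leading part of the linearized training operator. In Appendix D we deduce the following estimate.

**Lemma 4.3.** Let $A_L=S\,DG(\Theta^*)R$. For all large $L$, we have $\|e^{-sA_L}\|_\infty\le Ce^{-\kappa s/7}$, with $C$ independent of $L$.

*Proof of Theorem 4.1.* Let $\mathcal I$ denote sampling at the coarse nodes. Write $\Theta(0)=R\mathcal I\theta^0+\rho$, where $|\rho|_\infty=\mathcal O(h^2)$. All updates lie in the range of $R$. Hence $\Theta(s)=R\vartheta(s)+\rho$, where
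$$\vartheta'=-F_L(\vartheta):=-SG(R\vartheta+\rho),\qquad\vartheta(0)=\mathcal I\theta^0 .$$

Lemma 2.2 and the exactness in Lemma 4.2 give
$$SG(R\mathcal I\theta+\mathcal O(h^2))=\mathcal I\mathcal G(\theta)+\mathcal O(h^2), \tag{4.1}$$
uniformly on bounded subsets of $C^2$. By Lemma A.1, the whole continuous trajectory lies in such a set. Thus $v(s)=\vartheta(s)-\mathcal I\theta(s)$ satisfies
$$v'=-\big[F_L(\mathcal I\theta+v)-F_L(\mathcal I\theta)\big]+\mathcal O(h^2),\qquad v(0)=0 .$$
On any fixed interval $[0,s_0]$, Gronwall's inequality gives $|v|_\infty=\mathcal O(h^2)$.

Put $\eta=\sup_{s\ge s_0}\|\theta(s)-\theta^*\|_\infty$. For $s\ge s_0$, and while $|v|_\infty\le1$, Lemma 2.2(a) gives
$$|v'+A_Lv|_\infty\le C\big(\eta|v|_\infty+|v|_\infty^2+h^2\big).$$
Let $V(s)=\sup_{[s_0,s]}|v|_\infty$. Lemma 4.3 and Duhamel's formula yield
$$V\le C_1\big(|v(s_0)|_\infty+\eta V+V^2+h^2\big),$$
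with $C_1$ independent of $s_0$ and $L$. Choose $s_0$ so that $C_1\eta\le\frac14$. A continuity argument then gives $V=\mathcal O(h^2)$ for all $s$ when $L$ is large.

This bounds the weights, and Lemma 2.2 then bounds the states. On a small $C^2$-ball around $\theta^*$, Lemma A.1 allows $s_0=0$ with uniform constants, which proves stability. ∎

When the network fits the data exactly, the adjoints vanish in the limit and both corrections are safe under the usual rank condition.

**Proposition 4.4.** Let $\lambda=0$ and $\theta^0\in C^2$. Suppose that $\theta(s)\to\theta^*$ uniformly, that $\mathcal E(\theta^*)=0$, and that $\theta\mapsto g(z(1))$ has surjective derivative at $\theta^*$. Then $\sup_se_L(s)=\mathcal O(h^2)$ for both $\mathsf T$ and $RS$.

The proof is in Appendix D.

## 5. Conclusions

A post-processing of auto-differentiation can be second-order accurate on all smooth weights and still fail in training. For Leapfrog ODE-nets, every shift-invariant local correction fails by logarithmic training time on a strongly convex problem. The staggered correction cancels the parasitic mode in the Hessian as well as in the gradient, and it stays accurate for all time.

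Our results concern gradient flow at even depth. We have not treated stochastic gradients, or degenerate minimizers with nonzero loss.

## Appendix A. A-priori estimates and proof of Theorem 3.1

**Lemma A.1.** Let $\theta^*$ be a nondegenerate minimizer.

(a) We have $P\ge\kappa I$, and $\theta^*$ is smooth.

(b) If $\|\theta^0-\theta^*\|_\infty$ is small, then $\|\theta(s)-\theta^*\|_\infty\le Ce^{-\kappa s/4}\|\theta^0-\theta^*\|_\infty$.

(c) If $\theta^0\in C^2$ and $\theta(s)\to\theta^*$ uniformly, then $\sup_s\|\theta(s)\|_{C^2}<\infty$. The bound is uniform on a small $C^2$-ball around $\theta^*$.

*Proof.* (a) The variational equations give $\mathcal H=P+\mathcal K$, where $\mathcal K$ has a bounded kernel and maps $L^2$ into $C^0$. Testing with concentrating bumps gives $P\ge\kappa I$.

Put $H=p\cdot f+\frac\lambda2|\theta|^2$. By the implicit function theorem applied to $H_\theta=0$, the function $\theta^*$ is as regular as $(z,p)$. Since $(z,p)$ has one more derivative than $\theta^*$, all three are smooth.

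(b) Both $\|e^{-s\mathcal H}\|_{L^2}$ and $\|e^{-sP}\|_{C^0}$ are at most $e^{-\kappa s}$. Duhamel's formula gives $\|e^{-s\mathcal H}\|_{C^0}\le C(1+s)e^{-\kappa s}$. The claim follows by linearized stability in $C^0$.

(c) Regard $\partial_s\theta=-H_\theta(z,p,\theta)$ as an ODE in $s$ with parameter $t$. The regularity argument in (a) shows that $\theta(s)\in C^2$. For $j=1,2$,
$$\partial_s\partial_t^j\theta=-H_{\theta\theta}\,\partial_t^j\theta+\text{terms bounded by a function of }\|\theta\|_{C^{j-1}} .$$
We have $H_{\theta\theta}\ge\kappa I/2$ for large $s$, and for all $s$ in a small ball. The bounds follow for $j=1$ and then for $j=2$. ∎

**Lemma A.2.** Let $A_0$ be a banded, 2-periodic matrix on $\mathbb Z$ with $n\times n$ blocks. Let $\nu$ be the maximum of $-\operatorname{Re}\mu$ over all eigenvalues $\mu$ of its symbol, and suppose $\nu>0$. Then
$$\|e^{-uA_0}\|_2\le C(1+u)^{2n-1}e^{\nu u}.$$
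For every large $u$, there are $i\in\{0,1\}$ and $|j|\le Cu$ with $|(e^{-uA_0})_{ij}|\ge e^{\nu u}/(Cu)$.

*Proof.* The upper bound follows from Plancherel's theorem and Schur triangularization of the symbol. The spectral radius of the symbol of $e^{-uA_0}$ reaches $e^{\nu u}$, so
$$e^{\nu u}\le\sum_{i\in\{0,1\}}\sum_j|(e^{-uA_0})_{ij}| .$$
Since $A_0$ is banded, entries with $|j|>Cu$ involve only terms of order at least $C'u$ in the exponential series, where $C'$ grows with $C$. Their total is at most $1$ if $C$ is large. Only $\mathcal O(u)$ entries remain. ∎

*Proof of Theorem 3.1.* Suppose that the correction is stable, but (3.1) has an eigenvalue with negative real part at some $t_0$. By continuity we may take $t_0\in(0,1)$. Set
$$A_0=M\operatorname{diag}\big(P(t_0)-(-1)^lQ(t_0)\big),$$
and let $l_0$ be an even integer nearest to $t_0L$.

Fix $j\in\mathbb Z$, a unit vector $v\in\mathbb R^n$, and a smooth bump $b$ supported in $(-1,1)$ with $b(0)=1$. For a small fixed $\varepsilon$, consider the initial weights
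$$\theta^*\qquad\text{and}\qquad\theta^*+\varepsilon h^2\,b\big((t-t_{l_0+j})/h\big)\,v .$$
Both lie in the ball of Definition 2.4. By stability and Lemma A.1(b), both discrete trajectories stay within $Ch^2$ of $\Theta^*$ for all time.

Let $Z(s)$ be their difference divided by $\varepsilon h^2$. Then $|Z(s)|_\infty\le C$, independently of $s$, $j$ and $v$, and
$$Z'=-M_L(W+K)Z+\mathcal O(h^2).$$

On a fixed time interval, $e^{-sA_0}Z(0)$ decays faster than exponentially away from $l_0$. By Lemma 2.5, its restriction to $0\le l<L$ solves the same equation with defect $\mathcal O(h)$ in the maximum norm. Gronwall's inequality shows that it differs from $Z(s)$ by $\mathcal O(h)$.

Letting $L\to\infty$ gives $|(e^{-sA_0})_{ij}|\le C$ for all $s,i,j$. This contradicts Lemma A.2. ∎

## Appendix B. Proof of Theorem 3.2

Here $w_L=0$, $w_{L-1}=2$ and $w_{l-1}=w_{l+1}-2hw_l$. With $\sinh\eta=h$, the exact solution is $w_l=P_h(t_l)-(-1)^lQ_h(t_l)$, where
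$$P_h(t)=\frac{e^{-(1-t)\eta/h}}{\cosh\eta},\qquad Q_h(t)=\frac{e^{(1-t)\eta/h}}{\cosh\eta}.$$
These functions and their derivatives differ from those of $P=e^{t-1}$ and $Q=e^{1-t}$ by $\mathcal O(h^2)$.

Put $\alpha=P_h+Q_h$ and $\beta=P_h-Q_h$. For odd $l$ we have $w_l=\alpha(t_l)\ge2$. For even $l<L$ we have $-2\gamma\le w_l=\beta(t_l)<0$.

We study the linear flow $X(u)$ of (3.4) for $0\le u\le U:=3\gamma^{-1}\log L$. In Steps 1–3 and 5, a prime denotes $d/du$. By (2.2), $X_0-2X_1+X_2=0$ for all $u$.

**Step 1: an approximate solution.** Let $\varphi(t,u)=e^{-uP_h(t)}$. Let $\psi_e,\psi_o$ vanish at $u=0$ and solve
$$\psi_e'=-\tfrac12(\beta\psi_e+\alpha\psi_o)-\tfrac14\partial_t^2(\alpha\varphi),\qquad
\psi_o'=-\tfrac12(\beta\psi_e+\alpha\psi_o)-\tfrac14\partial_t^2(\beta\varphi).$$
The coefficient matrix has the distinct eigenvalues $0$ and $-P_h$, and the sources decay exponentially. Hence $\psi_e,\psi_o$ and their $t$-derivatives are bounded uniformly in $u$ and $h$.

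Set $Y_l=\varphi(t_l)+h^2\psi_e(t_l)$ for even $l$, and use $\psi_o$ for odd $l$. By Taylor expansion, $Y$ satisfies rows $1,\dots,L-1$ of $Y'=-\mathsf TWY$ with defect $\mathcal O(h^4)$. The last row uses $\beta(1)=0$. At the left end,
$$Y_0-2Y_1+Y_2=h^2\omega(u)+\mathcal O(h^3),\qquad
\omega(u)=\partial_t^2\Big[\varphi-\int_0^uQ_h\varphi\,d\tilde u\Big]_{t=0},$$
and $\omega$ is bounded.

The error $Z=X-Y$ vanishes at $u=0$. Eliminating $Z_0$ from row $1$ gives
$$\begin{aligned}
Z_0&=2Z_1-Z_2-h^2\omega+\mathcal O(h^3),\\
Z_1'&=-\tfrac12(w_0+w_1)Z_1-\tfrac14(w_2-w_0)Z_2+\tfrac14w_0h^2\omega+\mathcal O(h^3),\\
Z_l'&=-\tfrac14(w_{l-1}Z_{l-1}+2w_lZ_l+w_{l+1}Z_{l+1})+\mathcal O(h^4),\qquad l\ge2 .
\end{aligned}\tag{B.1}$$

**Step 2: the upper bound.** Let $\mathcal N^2=\sum_{l\ge2}|w_l|Z_l^2$. Neighboring $w_l$ have opposite signs, so $|w_l|w_{l+1}+|w_{l+1}|w_l=0$. All cross terms in $(\mathcal N^2)'$ therefore cancel, except the one containing $Z_1Z_2$.

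Using also $w_0+w_1>0$ and $w_2-w_0=\mathcal O(h)$, we obtain, for upper derivatives,
$$\mathcal N'\le\gamma\mathcal N+C|Z_1|+Ch^{7/2},\qquad|Z_1|'\le Ch\mathcal N+Ch^2 .$$
Thus $V=\mathcal N+(C/\gamma)|Z_1|$ satisfies $V'\le(\gamma+\mathcal O(h))V+\mathcal O(h^2)$. Consequently,
$$\mathcal N+|Z_0|+|Z_1|\le Ch^2e^{\gamma u}\qquad(u\le U). \tag{B.2}$$
This bounds every odd entry. Inserting that bound in the even rows of (B.1) gives
$$|Z|_\infty\le C(1+u)h^2e^{\gamma u}. \tag{B.3}$$
The equation for $Z_1$ now gives $Z_1=h^2\zeta+\mathcal O(h^3e^{\gamma u})$, where $\zeta$ is the bounded solution of
$$\zeta'=-P_h(0)\zeta+\tfrac14\beta(0)\omega,\qquad\zeta(0)=0 .$$

**Step 3: the period-four component.** Let $J=\lceil\log^4L\rceil$ and
$$\Psi=\sum_{j=1}^J(-1)^{j-1}\Big(1-\frac{j-1}J\Big)Z_{2j}.$$
In this range, $-\frac12w_{2j}=\gamma+\mathcal O(Jh)$. In $\Psi'$, each odd entry other than $Z_1$ has coefficient $\mathcal O(1/J)$. By Cauchy–Schwarz and (B.2),
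$$\Psi'=\gamma\Psi-\tfrac14\alpha(0)h^2\zeta+\mathcal O(J^{-1/2}h^2e^{\gamma u}).$$
Since $UJ^{-1/2}\to0$, we have, uniformly for $u\le U$,
$$h^{-2}e^{-\gamma u}\Psi(u)=-\tfrac14\alpha(0)\int_0^ue^{-\gamma\tilde u}\zeta\,d\tilde u+o(1).$$

The integral over $[0,\infty)$ equals
$$\frac{\beta(0)}{4\gamma(\gamma+P_h(0))}\;\partial_t^2\Big[\frac{\gamma-Q_h}{\gamma+P_h}\Big]_{t=0}.$$
As $h\to0$, we have $\beta(0)\to-2\gamma$, and the last factor tends to $-(2\gamma+4e^{-1})/\cosh1\ne0$. So there is a fixed $u_0$ such that, for large $L$,
$$\max_{l\ge2}|Z_l(u)|\ge\frac{|\Psi(u)|}J\ge\frac{h^2e^{\gamma u}}{C\log^4L}\qquad(u_0\le u\le U). \tag{B.4}$$

**Step 4: proof of (a).** Regard $r$ and $r_L$ as functions of $u$ through (3.3) and (3.4). In $h\sum'w_l\varphi(t_l)^2$, the odd terms form a midpoint rule. The even terms form a trapezoidal rule, since $\beta(1)=0$. The total is $\int P_h\varphi^2+\mathcal O(h^2)$. By (B.2) and Cauchy–Schwarz,
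$$|r_L(u)-r(u)|\le C\big(h^2+h^{5/2}e^{\gamma u}+h^5e^{2\gamma u}\big). \tag{B.5}$$

The function $r(u)$ decreases exponentially to $1$, so $u(s)=s+\mathcal O(1)$. Its monotonicity also gives
$$\frac d{ds}|u_L-u|\le|r_L-r|(u_L).$$
For $s\le c\log L$ with $\gamma c<\frac52$, a continuity argument yields
$$|u_L(s)-u(s)|\le C(1+s)\big(h^2+h^{5/2}e^{\gamma s}\big)=o(1).$$
The same bound holds for the difference between $\theta_l(s)-\theta(t_l,s)$ and $Z_l(u_L(s))$. At $s=c\log L$, it is negligible compared with (B.4). Now (B.3), (B.4) and (B.5) give (a).

**Step 5: proof of (b).** Put $b_l=w_lX_l$, with $b_L=0$, and $\sigma_l=b_l+b_{l+1}$. Then $X_l'=-\frac14(\sigma_{l-1}+\sigma_l)$ for $l\ge2$. Let $\mathcal Q=-\sum_{l\ge2}w_lX_l^2$. Summation by parts gives
$$\mathcal Q'=\tfrac12\Big(b_2\sigma_1+\sum_{l\ge2}\sigma_l^2\Big)
\ge\tfrac14\sum_{l\ge1}\sigma_l^2-\tfrac14b_1^2
\ge\sum_{l\ge2}(X_l')^2-\tfrac14b_1^2 .$$

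By Step 2, $X_1$ is bounded on $[0,U]$. Integrating and using Cauchy–Schwarz,
$$\mathcal Q(u)\ge u^{-1}\sum_{l\ge2}(X_l(u)-1)^2-CL .$$
Since $w_0<0$, we also have $r_L\le C-\frac h2\mathcal Q$.

By (B.4), $r_L(c\log L)<0$ for large $L$ whenever $\frac52<\gamma c\le3$. By (B.5), $r_L$ is positive on $[0,c\log L]$ whenever $\gamma c<\frac52$. Its first zero is therefore
$$u^*=\Big(\frac5{2\gamma}+o(1)\Big)\log L .$$
The solution of $du_L/ds=r_L(u_L)$ increases to $u^*$. Hence $\Theta(s)\to X(u^*)$ and $E\to0$. Finally, (B.3) and (B.4) give $|X(u^*)|_\infty=L^{1/2+o(1)}$. ∎

## Appendix C. Proof of Theorem 3.3

A shift-invariant correction with scalar symbol $\hat m$ has $\det\widehat M(2\xi)=\hat m(\xi)\hat m(\xi+\pi)$. Since $\hat m(0)=1$, this is a product of two nonzero trigonometric polynomials. So it does not vanish identically.

**Step 1: an unstable frequency.** The determinant is analytic in $\xi$. We can therefore fix a small $\xi$ at which $\Delta=\det\widehat M(\xi)\ne0$ and the diagonal entries $a,b$ of $\widehat M(\xi)$ have positive real parts.

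For (3.5), with $\tau=1-t$,
$$P-Q=8\tau(4\tau^2-1),\qquad P+Q=2(9-16\tau^2).$$
Each changes sign at a point where the other is positive. Suppose that (3.1) never has an eigenvalue with negative real part. Then the same holds for $\widehat M\operatorname{diag}(1,\epsilon)$ and $\widehat M\operatorname{diag}(\epsilon,1)$, for all small $\epsilon$ of either sign.

The first matrix has characteristic polynomial $\mu^2-(a+\epsilon b)\mu+\epsilon\Delta$. Its small root is
$$\mu=\epsilon\mu_1+\epsilon^2\mu_2+\mathcal O(\epsilon^3),\qquad
\mu_1=\frac\Delta a,\qquad\mu_2=\frac{\mu_1^2}a-\frac ba\,\mu_1 .$$
Thus $\Delta/a$ is purely imaginary and $\operatorname{Re}\mu_2\ge0$. The second matrix shows likewise that $\Delta/b$ is purely imaginary, so $b/a$ is real. But then
$$\operatorname{Re}\mu_2=-|\mu_1|^2\operatorname{Re}(1/a)<0,$$
a contradiction.

Hence (3.1) has an eigenvalue with negative real part at some $t_0\in(0,1)$. By Theorem 3.1, the correction is not stable.

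**Step 2: growth up to logarithmic time.** Define $A_0$ and $l_0$ as in Appendix A, and let $\nu>0$ be as in Lemma A.2. Set $U=(m+4)\nu^{-1}\log L$.

Let $A_1=MW_1$, where $W_1$ agrees with $W$ for $|l-l_0|\le\sqrt L$ and with the frozen coefficients elsewhere. Then $\|A_1-A_0\|_2\le CL^{-1/2}$. Lemma A.2 and the Dyson series give
$$\|e^{-UA_1}-e^{-UA_0}\|_2\le CU^3L^{-1/2}e^{\nu U}.$$

Rows $l_0$ and $l_0+1$ of $(M_LW)^k$ and $A_1^k$ agree for $k\le\sqrt L/C$. The remaining terms of both exponential series sum to $o(1)$. By Lemma A.2, there are indices $i,j=l_0+\mathcal O(\log L)$ with
$$|(e^{-UM_LW})_{ij}|\ge\frac{L^{m+4}}{C\log L}.$$

**Step 3: almost every initialization.** Consider the linear functional
$$\Lambda(v)=\sum_l(e^{-UM_LW})_{il}\,v(t_l),$$
so that $X_i(U)=\Lambda(\theta^0)$. Put $F(t')=\Lambda\big((\cdot-t')_+^m/m!\big)$. Then $\Lambda(\mathcal B_m)=\int F\,d\mathcal B_0$ is Gaussian with standard deviation $\|F\|_{L^2}$.

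Take a bump $v$ of height one and radius $h$ at $t_j$. Taylor's formula gives $\Lambda(v)=\int Fv^{(m+1)}$, and $\|v^{(m+1)}\|_{L^2}=CL^{m+1/2}$. By Cauchy–Schwarz and Step 2,
$$\|F\|_{L^2}\ge\frac{L^{7/2}}{C\log L}.$$
Hence $\mathbb P(|X_i(U)|\le L)=\mathcal O(L^{-2})$. By the Borel–Cantelli lemma, almost surely $|X_i(U)|>L$ for all large $L$.

Now suppose that $e_L\le\delta_0/(1+\|\theta^0\|_\infty)$ on $[0,2U]$. By (3.3), $\theta(s)$ is bounded in $C^1$, and $\|\theta(s)\|_\infty\le\|\theta^0\|_\infty$. Comparing the sum defining $r_L$ with (3.2) gives
$$r_L\ge r-C\delta_0-o(1)\ge\tfrac12$$
for a small absolute constant $\delta_0$. Then $u_L$ reaches $U$ by time $2U$. At that moment $|\theta_i|>L$, which contradicts the bound on $e_L$. ∎

## Appendix D. Proofs of Lemma 4.3 and Proposition 4.4

*Proof of Lemma 4.3.* Identify a coarse vector with a step function on the cells $[2jh,2(j+1)h)$, and let $\|\cdot\|$ be the $L^2$ norm. By Lemma 2.5,
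$$A_L=A_L^0+K_L,\qquad A_L^0=SWR,\qquad K_L=SKR .$$

**Step 1: the local part.** Let $\mathsf P=\operatorname{diag}P(\bar t_j)$. Freeze $P$ and $Q$ in each row and apply Lemma 4.2. The terms containing $Q$ cancel, leaving
$$A_L^0=\mathsf PB+\mathcal O(h)=\mathsf P^{1/2}B\,\mathsf P^{1/2}+\mathcal O(h),$$
with banded error terms. Since $\frac7{32}>\frac15$, for large $L$ we have
$$\langle v,A_L^0v\rangle\ge\tfrac\kappa5\|v\|^2. \tag{D.1}$$

**Step 2: the nonlocal part.** By (2.3), $|K_Lv|_\infty\le C\|v\|$. Suppose that $v^L\rightharpoonup0$ weakly in $L^2$. Each sum in (2.3), evaluated at $Rv^L$, equals
$$\tfrac12\int_Ia\,v^L\,dt+\mathcal O(h^{1/2}),$$
where $I$ is an interval and $a$ is one of two fixed smooth functions. The functions $a\mathbf 1_I$ form a compact subset of $L^2$, so these integrals tend to zero uniformly. Hence $|K_Lv^L|_\infty\to0$.

We also have $A_L^0v^L\rightharpoonup0$, because away from the ends $B$ is a fixed combination of shifts.

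**Step 3: consistency.** For smooth $\phi$, apply (4.1) to $\theta^*+h\phi$ and to $\theta^*$, subtract, and divide by $h$. Lemma 2.2(a) gives
$$A_L\mathcal I\phi=\mathcal I\mathcal H\phi+\mathcal O(h).$$
The operators $A_L$ are uniformly bounded on $L^2$. By density, $\phi^L\to\phi$ in $L^2$ implies $A_L\phi^L\to\mathcal H\phi$.

**Step 4: coercivity.** We claim that $\langle v,A_Lv\rangle\ge\frac\kappa6\|v\|^2$ for all large $L$. Otherwise, take a sequence of unit vectors $v^L$ violating this, with $v^L\rightharpoonup\phi$.

Let $\phi^L$ be the cell averages of $\phi$, and put $\tilde v^L=v^L-\phi^L\rightharpoonup0$. By Steps 2 and 3, the cross terms vanish in the limit. Therefore
$$\begin{aligned}
\langle v^L,A_Lv^L\rangle&=\langle\phi,\mathcal H\phi\rangle+\langle\tilde v^L,A_L^0\tilde v^L\rangle+o(1)\\
&\ge\tfrac\kappa5\big(\|\phi\|^2+\|\tilde v^L\|^2\big)+o(1)=\tfrac\kappa5+o(1),
\end{aligned}$$
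a contradiction. It follows that $\|e^{-sA_L}\|_2\le e^{-\kappa s/6}$.

**Step 5: the maximum norm.** We use the exponential weights of Combes and Thomas [14]. Conjugating the banded matrix $A_L^0$ by $\operatorname{diag}_j(e^{\epsilon|j-i|})$ changes it by $\mathcal O(\epsilon)$, uniformly in $i$ and $L$. For a small fixed $\epsilon$, (D.1) therefore gives
$$|(e^{-sA_L^0})_{ji}|\le e^{-\kappa s/6-\epsilon|j-i|}.$$
Hence $\|e^{-sA_L^0}\|_\infty\le Ce^{-\kappa s/6}$. Now write
$$e^{-sA_L}=e^{-sA_L^0}-\int_0^se^{-(s-s')A_L^0}K_Le^{-s'A_L}\,ds' .$$
Steps 2 and 4 give $\|e^{-sA_L}\|_\infty\le C(1+s)e^{-\kappa s/6}$, which proves the lemma. ∎

*Proof of Proposition 4.4.* Let $r=g(z(1))-y$ and $r_L=g(z_L)-y$. The gradients have the form $\mathcal G=\mathcal J(\theta)r$ and $G=J(\Theta)r_L$. Along training,
$$r'=-\Gamma r,\quad\Gamma=\int_0^1\mathcal J^\top\mathcal J,\qquad\qquad
r_L'=-\Gamma_Lr_L,\quad\Gamma_L=h{\sum_l}'J_l^\top(M_LJ)_l .$$

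Surjectivity means $\Gamma(\theta^*)>0$, so $r$ decays exponentially. In the differentiated equations of Lemma A.1(c), every term on the right now has a factor $\mathcal O(|r|)$. Thus $\theta(s)$ is bounded in $C^2$.

Apply Lemma 2.2 with each component of $g$ in place of $\Phi$. For either correction, while $e_L\le1$,
$$(M_LJ)_l=\mathcal J(t_l)+\mathcal O(e_L+h^2),\qquad\Gamma_L=\Gamma+\mathcal O(e_L+h^2).$$
The second estimate uses the midpoint rule on odd layers and the trapezoidal rule on even layers, where $p(1)-q(1)=0$.

Put $\delta=|r_L-r|$. On a fixed interval $[0,s_0]$, Gronwall's inequality gives $e_L+\delta=\mathcal O(h^2)$. Choose $s_0$ so that $\Gamma\ge2c_0I>0$ afterwards. While $e_L$ is small,
$$e_L'\le C\delta+C(e_L+h^2)|r|,\qquad\delta'\le-c_0\delta+C(e_L+h^2)|r| .$$
Thus $V=e_L+(C/c_0)\delta+h^2$ satisfies $V'\le C'|r|V$. Since $|r|$ is integrable, $V=\mathcal O(h^2)$ for all time. ∎
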